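# Size-Independent Delay at the Average Power of Static Power Control in Wireless Interference Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—With fixed transmit powers, packet delay grows with the number of users that share the spectrum. This work shows that the growth can be removed at no cost in average power. The setting is a slotted network with arbitrary constant gains, independent Bernoulli arrivals, and concave packet success functions with a common curvature bound. Suppose that some fixed power vector carries the traffic with relative rate margin $\epsilon$. Then a queue-aware policy spends no more average power on any link, and bounds the mean delay of every link in terms of $\epsilon$ and the curvature alone. Under a tangent condition, the policy is distributed, given a common slot counter, and its delay is $O(\epsilon^{-2}\log^3(1/\epsilon))$ for fixed curvature. For the exponential success function, this condition holds if no link's success probability at the fixed powers exceeds $1-1/e$. Without the condition, a centralized policy achieves delay $\exp(O(\epsilon^{-1/2}))$. The order of this exponent is optimal: in some networks of the class, every policy with the same power budgets has delay $\exp(\Omega(\epsilon^{-1/2}))$. The budgets constrain average power, not peak power.

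## I. INTRODUCTION

A dense wireless network is expected to serve many devices, to spend little energy, and to deliver each packet quickly. Zappone, Sanguinetti and Debbah [1] addressed these goals by minimizing a weighted sum of energy and delay over a vector of transmit powers, both through a game and through a centralized algorithm.

Any fixed power vector has a limitation that optimization cannot repair. A link whose packets are received with probability $\mu$ needs $1/\mu$ slots per packet, even when its queue is otherwise empty. When $K$ users share one receiver, $\mu$ is at most of order $1/K$ on average. Delay then grows linearly in $K$, however light the traffic is.

This raises a basic question. *If fixed powers can carry the traffic, can the same energy buy a delay that does not depend on the network?* Spending the energy in short bursts is the obvious remedy, but bursts have an echo. A burst delays other links or makes them raise their powers, which returns interference to its sender while the sender is still active. With arbitrary gains, the echo can involve any number of links. This work answers the question affirmatively and determines the worst-case price of the echo.

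### A. Literature review

Static power control rests on the iterations of [2], [3]. Delay enters it as a constraint in [4] and as a cost in [1], [5]. Globally energy-efficient power vectors are computed in [6]. These works optimize an operating point, rather than a policy that reacts to packet arrivals.

For queue-aware policies, the square-root energy-delay law was found for one link in [7] and for a multiuser downlink in [8], with constants that depend on the system. Throughput-optimal scheduling goes back to [9], and is achieved without message passing under signal-to-interference-plus-noise ratio (SINR) constraints in [10]. Under standard complexity assumptions, low delay over the full capacity region of general networks cannot be achieved efficiently [11]. Size-independent delay is known for conflict graphs with geometric structure [12], [13].

Three works are closest to the present one.

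- Kesselheim [14] gives stable protocols for linear interference measures, including SINR models. They lose a constant or polylogarithmic factor in throughput, and their delay is polylogarithmic in the network size.
- Goldberg, MacKenzie, Paterson and Srinivasan [15] achieve constant expected delay on a single collision channel.
- Sankararaman, Baccelli and Foss [16] compute the mean queue length on a grid with symmetric, translation-invariant gains, where each link's power is proportional to its backlog.

We borrow the division into a main stage and a clean-up stage from [14], and the use of nested, growing time windows from [15]. We are not aware of an earlier size-independent delay bound for arbitrary gains that holds on every link, up to the static feasibility boundary, and without additional energy.

### B. Contributions and outline

All results concern the model of Section II, with a fixed curvature bound and a static power vector of margin $\epsilon$. The entries of this vector serve as average-power budgets.

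- Under a tangent condition on the success functions, a distributed policy gives every link a mean delay $O(\epsilon^{-2}\log^3(1/\epsilon))$ (Theorem 1). The number of links, the gains and the arrival rates do not enter the bound.
- Without that condition, a centralized policy achieves $\exp(O(\epsilon^{-1/2}))$ (Theorem 2).
- In the worst case no policy does better than $\exp(\Omega(\epsilon^{-1/2}))$ (Theorem 3). Thus, uniformly over networks, the energy-delay law is a stretched exponential, in contrast with the power laws of [7], [8].

The main device is a stopping rule based on SINR feedback. It bounds all interference by a process that is independent of the link under study.

Section II gives the model. Sections III and IV treat distributed and centralized control. Section V considers a massive MIMO cell, and Section VI concludes. The longer proofs are in the Appendices.

## II. SYSTEM MODEL

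There are $K$ links, with SINRs of the form used in [1]:

$$\gamma_k=\frac{\alpha_kp_k}{\phi_kp_k+\omega_k},\qquad \omega_k=\sigma_k^2+\sum_{j\ne k}\beta_{k,j}p_j. \tag{1}$$

The coefficients $\alpha_k,\sigma_k^2>0$ and $\phi_k,\beta_{k,j}\ge0$ are constant in time and otherwise arbitrary.

Time is slotted and the queues start empty. In each slot a packet arrives at link $k$ with probability $\lambda_k>0$, independently across slots and links. It can be sent from the next slot on. A link sends at most one packet per slot. Given the past and the current powers, the packet is received with probability $S_k(\gamma_k)$, independently across links. Packets that are not received stay in the queue, and packets may be served in any order.

Each $S_k:[0,\infty)\to[0,1]$ is nondecreasing and concave, with $S_k(0)=0$ and $0<S_k'(0)<\infty$. Put

$$c_k=\alpha_kS_k'(0),\qquad z_k=\frac{c_kp_k}{\omega_k},\qquad s_k(z)=S_k\Big(\frac{\alpha_kz}{c_k+\phi_kz}\Big).$$

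Then $S_k(\gamma_k)=s_k(z_k)$, the function $s_k$ is concave, and $s_k(z)\le z$. The *curvature bound* is an integer $\kappa\ge1$ such that

$$s_k(z)\ge\frac{z}{1+\kappa z}\qquad\text{for all }k\text{ and }z\ge0. \tag{2}$$

For the exponential model $S_k(\gamma)=1-e^{-\delta_k\gamma}$ of [1], the inequality $1-e^{-u}\ge u/(1+u)$ shows that any $\kappa\ge1+\max_k\phi_k/(\delta_k\alpha_k)$ will do.

### A. Metrics

A *policy* chooses powers and packets causally. It may be randomized and, unless stated otherwise, centralized. Let $Q_k(t)$ be the number of packets available at link $k$ in slot $t$. The average power and the mean delay, in slots, are

$$\Pi_k=\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\,p_k(u),\qquad D_k=\limsup_{t\to\infty}\frac1{\lambda_kt}\sum_{u<t}\mathbb E\,Q_k(u).$$

A uniform bound on the expected delay of each packet also bounds $D_k$. Circuit power is taken to be the same under every policy and is omitted.

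Fix a *reference vector* $\bar{\mathbf p}>0$. Let $\bar\omega_k$, $\bar z_k$ and $\mu_k=s_k(\bar z_k)$ be the values that it produces. It has *margin* $\epsilon\in(0,1/2]$ if

$$\lambda_k\le(1-\epsilon)\mu_k\qquad\text{for all }k. \tag{3}$$

A policy is *admissible* if $\Pi_k\le\bar p_k$ for all $k$. Every static vector with finite delays has a positive margin. In particular, $\bar{\mathbf p}$ may be the Nash equilibrium or the centralized optimum of [1]. Like the centralized problem solved there, ours imposes no floor on the success probability of an individual transmission.

Define the interference shares $v_{k,0}=\sigma_k^2/\bar\omega_k>0$ and $v_{k,j}=\beta_{k,j}\bar p_j/\bar\omega_k$ for $j\neq k$, with $v_{k,k}=0$. They sum to one, and

$$\frac{\omega_k}{\bar\omega_k}=v_{k,0}+\sum_jv_{k,j}\frac{p_j}{\bar p_j}. \tag{4}$$

Constants in $O(\cdot)$ are absolute unless stated otherwise.

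## III. DISTRIBUTED POWER CONTROL

We describe the protocol with some free parameters, so that Section IV can reuse it.

### A. The protocol

A *pattern* is a list $\xi_1,\dots,\xi_d\ge0$ with $\sum_r\xi_r=d$ and $\max_r\xi_r\le d/\kappa$. In particular, $d\ge\kappa$. For a positive integer $b$, set

$$\eta=\frac1{\lceil8/\epsilon\rceil},\quad h=\frac\eta b,\quad h'=\frac h{1+2\eta},\quad L=\frac{2b}h,\quad n=2Ld,\quad T=n+1.$$

Let $G$ be the least power of two with $G\ge(192Ld/h)^2$. Then $G\ge2^{16}$. We require

$$b\ge12\ln G, \tag{5}$$

which holds whenever $b\ge C\ln(d/\epsilon)$, for an absolute constant $C$.

A *frame* consists of $n$ main slots and one rescue slot. Link $k$ is *light*, written $k\in\mathcal L$, if $\bar z_k\le h/(8d)$. Otherwise it is *heavy*, written $k\in\mathcal H$, and (2) gives $\mu_k\ge h/(9d)$. For a light link define

$$P_k=\frac{h\bar\omega_k}{dc_k},\qquad x_k=\frac{\bar p_k}{P_k}=\frac{d\bar z_k}h\le\frac18.$$

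By (3) and $\mu_k\le\bar z_k$,

$$\lambda_k\le(1-\epsilon)hx_k/d. \tag{6}$$

Put $W_0=G$ and $W_\ell=G^\ell W_{\ell-1}$. A *level-$\ell$ window* is an interval $[uW_\ell,(u+1)W_\ell)$ of frame indices, with $u\ge0$ an integer. *Level-$\ell$ slots*, for $\ell\ge1$, are the rescue slots of the frames whose index is an odd multiple of $2^{\ell-1}$.

---

**Algorithm 1** Operation of a light link $k$

*Main stage.* A packet becomes active in the frame after its arrival.

1. If more than $L$ packets are active at the start of a frame, move them all to the rescue stage. Otherwise give each of them $d$ main slots, labeled $1,\dots,d$, uniformly at random and without overlap.
2. Send the packet with power $\xi_rP_k$ in its slot labeled $r$, unless it has already been received.
3. Let $H_i$ be the sum of $-\ln(1-S_k(\gamma_k))$ over the packet's transmissions in its first $i$ active frames. After the $i$th frame, move an unreceived packet to the rescue stage if $i=L$ or $H_i<h'(i-b)$.

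*Rescue stage.* For $\ell=1,2,\dots$, an unreceived packet that arrived in level-$\ell$ window $u$ contends in the level-$\ell$ slots of window $u+2$. In each such slot it is selected independently with probability $\pi_\ell=1/(16LW_{\ell-1})$. The link sends its oldest selected packet, if any, with power $P_k$.

---

Heavy links serve their packets in order of arrival and are silent in rescue slots. Their powers in main slots are set by a *heavy-link rule*, specified below. A heavy link with an empty queue sends a dummy packet.

Step 3 is the key step. A packet stays in the main stage only while it makes progress at nearly the nominal rate. Interference can therefore expel the packet, but cannot prolong its stay beyond a bound that is independent of the other links.

### B. Analysis

In a main slot, let $I_{j,r}=1$ if light link $j$ uses a slot labeled $r$, and $I_{j,r}=0$ otherwise. A heavy-link rule is a function of these indicators. A *form* is an expression

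$$X=\nu+\sum_{j\in\mathcal L}\sum_rw_{j,r}I_{j,r},\qquad\nu,w_{j,r}\ge0.$$

Its *nominal value* $\langle X\rangle$ is obtained by putting $I_{j,r}=x_j/d$. For instance, for $j\in\mathcal L$ the ratio $p_j/\bar p_j=\sum_r\xi_rI_{j,r}/x_j$ is a form of nominal value one.

We ask three things of the rule, in every main slot.

- **(C1)** For each $k\in\mathcal L$ there are forms $X_{k,1},\dots,X_{k,d}$, not involving the indicators of link $k$, such that $\omega_k\le\bar\omega_kX_{k,r}$ whenever $I_{k,r}=1$, and $\frac1d\sum_r\xi_r\langle X_{k,r}\rangle\le1+\eta$.
- **(C2)** For each $k\in\mathcal H$ there is a form $X$ with $\langle X\rangle\le1$ and $p_k\le\bar p_kX$.
- **(C3)** For each $k\in\mathcal H$ there is a form $X$ with $\langle X\rangle\le1+\eta$ and $S_k(\gamma_k)\ge\mu_k(2-X)$.

*Proposition 1:* Assume (2), (3), (5) and (C1)–(C3). Then the policy is admissible, and every packet has expected delay $O(db^3\epsilon^{-2})$. Moreover, each packet is received within $O(db^4\epsilon^{-2})$ slots with probability at least $1-e^{-b/3}$.

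*Proof:* See Appendices A and B. ∎

### C. Distributed implementation

The simplest rule keeps each heavy link at its reference power. It succeeds when fluctuations of the interference do no harm on average. We say that the *tangent condition* holds if for every $k$ there is $\rho_k\in[0,1]$ with

$$s_k(\bar z_k/X)\ge\mu_k\big(1-\rho_k(X-1)\big)\qquad\text{for all }X>0. \tag{7}$$

*Lemma 1:* Condition (7) holds if $X\mapsto s_k(\bar z_k/X)$ is convex, as it is for $S_k(\gamma)=\gamma/(1+\gamma)$. It also holds in the exponential model if $\mu_k\le1-1/e$.

*Proof:* In the convex case take a supporting line at $X=1$. Its slope lies in $[-\mu_k,0]$, because $s_k$ is nondecreasing and concave with $s_k(0)=0$.

In the exponential model, write $\mu_k=1-e^{-u}$ with $u\le1$. Then $s_k(\bar z_k/X)=1-e^{-u/Y}$, where $Y=1+\vartheta(X-1)$ and $\vartheta=\bar\omega_k/(\bar\omega_k+\phi_k\bar p_k)\le1$. Since $e^{1-1/Y}\le Y$,

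$$e^{-u/Y}\le e^{-u}Y^u\le e^{-u}\big(1+u(Y-1)\big).$$

Take $\rho_k=\vartheta ue^{-u}/\mu_k$, which is at most one. ∎

*Theorem 1:* Assume (2), (3) and (7). There is an admissible policy under which every packet, on every link, has expected delay

$$O\big(\kappa\,\epsilon^{-2}\ln^3(\kappa/\epsilon)\big).$$

Link $k$ uses only $\epsilon$, $\kappa$, a common slot counter, its own parameters $\bar p_k,\bar\omega_k,\alpha_k,S_k$, and its own SINR reports and acknowledgments. Its power never exceeds $\max\{\bar p_k,\epsilon\bar\omega_k/c_k\}$.

*Proof:* Take $d=\kappa$, all $\xi_r=1$, and the least $b$ that satisfies (5). Heavy links use $p_k=\bar p_k$ in main slots, which gives (C2).

By (4), $X_k=\omega_k/\bar\omega_k$ is a form of nominal value one that does not involve link $k$. This gives (C1). By (7), the form $1-\rho_k+\rho_kX_k$ satisfies (C3). Now apply Proposition 1. The peak bound follows from $h/d\le\epsilon$. ∎

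*Remark 1:* The values $\bar p_k$ and $\bar\omega_k$ are known locally once an iteration such as those of [1]–[3] has converged. No link needs $K$ or any cross gain. Given $q\in(0,1)$, a larger choice of $b$ meets a deadline of $O(\kappa\epsilon^{-2}\ln^4(\kappa/(\epsilon q)))$ slots with probability at least $1-q$.

*Remark 2:* Some dependence on $\epsilon$ is necessary under (7). Take one link with $\gamma=p$, $S(\gamma)=1-e^{-\gamma}$, $\mu=\epsilon$ and $\lambda=(1-\epsilon)\epsilon$. Then $\bar p\le(1+6\epsilon)\lambda$. A delivery probability $r$ requires $p\ge r+r^2/2$, so in long-run averages $\mathbb Er^2\le12\epsilon\lambda$. By Cauchy–Schwarz, $\lambda^2\le\Pr(Q>0)\,\mathbb Er^2\le12\epsilon\lambda^2D$. Hence $D\ge1/(12\epsilon)$.

## IV. CENTRALIZED POWER CONTROL

A nearly saturated link violates (7). It loses during a burst of interference and cannot recover the loss in quiet slots. It must therefore either raise its power, which creates an echo, or pause, which consumes its margin.

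### A. A policy for every load

The policy below spreads the energy of each light packet over $O(\epsilon^{-1/2})$ dyadic power levels. A heavy link pauses for the strongest levels and tracks the others. The interference removed by its pauses then compensates for its echo.

*Theorem 2:* Assume (2) and (3). There is an admissible centralized policy, with no constraint on peak power, under which every packet, on every link, has expected delay at most

$$\kappa\ln^3(2\kappa)\,\exp\big(O(\epsilon^{-1/2})\big).$$

*Proof:* *The pattern.* Let $J=\lceil6/\sqrt\eta\rceil$, $Z=J(J+1)/2\ge18/\eta$, and $d=\kappa Z2^J$. For $i=1,\dots,J$, the pattern has $\kappa i2^i$ entries equal to $2^{J-i}$, which form *class $i$*. Its other entries are zero. This is a valid pattern, and class $i$ carries the fraction $i/Z$ of its sum. Take the least $b$ that satisfies (5).

*The rule.* Define $X_m$, for $m\in\mathcal H$, by the linear system

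$$X_m=v_{m,0}+\sum_{j\in\mathcal L}v_{m,j}\frac{p_j}{\bar p_j}+\sum_{m'\in\mathcal H}v_{m,m'}X_{m'}. \tag{8}$$

The matrix $(v_{m,m'})$ is nonnegative with row sums below one. So the solution is unique and is a form,

$$X_m=\nu_m+\sum_{j\in\mathcal L}a_{m,j}\sum_r\xi_rI_{j,r},\qquad \nu_m+\sum_ja_{m,j}x_j=1.$$

The last equality holds because $X_m\equiv1$ solves (8) when all $p_j=\bar p_j$.

Say that a pair $(j,r)$, with $r$ in class $i$, *silences* $m$ if $a_{m,j}2^{J-i}>i/8$. For given $m$ and $j$, the silencing classes are $1,\dots,i_0$ for some $i_0=i_0(m,j)\ge0$. Set $p_m=0$ if $I_{j,r}=1$ for some pair that silences $m$, and $p_m=\bar p_mX_m$ otherwise. Condition (C2) is immediate.

*Condition (C3).* By (4), (8) and (C2), we have $\omega_m\le\bar\omega_mX_m$. A link that is not silenced thus succeeds with probability at least $\mu_m$. So $S_m(\gamma_m)\ge\mu_m(2-X)$, where $X$ is one plus the sum of $I_{j,r}$ over the pairs that silence $m$. A light link $j$ with $i_0\ge1$ contributes to $\langle X\rangle$ the amount

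$$x_j\sum_{i\le i_0}\frac{i}{Z\,2^{J-i}}\le\frac{2i_0x_j}{Z\,2^{J-i_0}}\le\frac{16a_{m,j}x_j}Z.$$

Hence $\langle X\rangle\le1+16/Z\le1+\eta$.

*Condition (C1).* Fix $k\in\mathcal L$ and suppose that $I_{k,r}=1$. In (4), replace $p_m/\bar p_m$ by zero if $(k,r)$ silences $m$. Otherwise replace it by $X_m$, with the contribution of link $k$ fixed at $a_{m,k}\xi_r$. This gives a form $X_{k,r}\ge\omega_k/\bar\omega_k$ that does not involve link $k$. For $r$ in class $i$,

$$\langle X_{k,r}\rangle\le1+\sum_{m\in\mathcal H}v_{k,m}\psi_{m,i},\qquad\psi_{m,i}=\begin{cases}-1,&i\le i_0(m,k),\\a_{m,k}2^{J-i},&i>i_0(m,k).\end{cases}$$

For $i=i_0+1+u\le J$ with $u\ge0$, we have $\psi_{m,i}\le2^{-u}(i_0+1)/8$. Therefore

$$\sum_{i=1}^Ji\,\psi_{m,i}\le\frac{(i_0+1)(i_0+2)}4-\frac{i_0(i_0+1)}2=\frac{(i_0+1)(2-i_0)}4\le\frac12.$$

It follows that $\frac1d\sum_r\xi_r\langle X_{k,r}\rangle\le1+1/(2Z)\le1+\eta$.

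Proposition 1 now applies with $d=\kappa\exp(O(\epsilon^{-1/2}))$. ∎

### B. A matching converse

*Theorem 3:* Let $S$ be a success function as in Section II, with $\gamma/(1+\gamma)\le S(\gamma)\le\gamma$. Let $\Lambda\ge1$ satisfy $S(\Lambda)\ge1-\epsilon$, and suppose that

$$J=\Big\lfloor\frac1{500\sqrt{\epsilon\Lambda}}\Big\rfloor\ge1.$$

There are a network with all $S_k=S$ and $\kappa=2$, and a reference vector with margin $\epsilon$, such that every admissible policy has

$$\max_kD_k>\frac{2^J}{4096\,\Lambda J}.$$

*Proof:* See Appendix C. ∎

Let $D^\star(\epsilon,\kappa)$ be the supremum, over all networks and reference vectors satisfying (2) and (3), of the infimum of $\max_kD_k$ over admissible policies.

*Corollary 1:* For each fixed $\kappa\ge2$, as $\epsilon\to0$,

$$\ln D^\star(\epsilon,\kappa)=\Theta(\epsilon^{-1/2}).$$

If only exponential success functions are allowed, the logarithm of the worst-case delay lies between $\Omega\big((\epsilon\ln(1/\epsilon))^{-1/2}\big)$ and $O(\epsilon^{-1/2})$.

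*Proof:* Theorem 2 gives the upper bounds. For the lower bounds, apply Theorem 3 with $S(\gamma)=\min\{\gamma,1\}$ and $\Lambda=1$, and with $S(\gamma)=1-e^{-\gamma}$ and $\Lambda=\ln(1/\epsilon)$. ∎

In particular, the polynomial bound of Theorem 1 is false without some condition such as (7), even for centralized policies.

## V. A MASSIVE MIMO CELL

In general, scheduling can carry loads that no fixed power vector carries, and our theorems do not cover such loads. In a single cell there are none. Take path gains $g_k>0$, an array gain $A\ge1$, and

$$\gamma_k=\frac{Ag_kp_k}{\sigma^2+\sum_jg_jp_j},\qquad S_k(\gamma)=1-e^{-\gamma}.$$

This is (1) with $\phi_k=g_k$, and $\kappa=2$ is valid. Since $\sum_k\mu_k<A$, every fixed power vector has $\frac1K\sum_kD_k\ge\frac1K\sum_k1/\mu_k\ge K/A$.

For $\lambda_k<1-\epsilon$, put $\varrho_\epsilon=-A^{-1}\sum_k\ln(1-\lambda_k/(1-\epsilon))$. If $\varrho_\epsilon<1$, solving for the powers gives a reference vector with margin $\epsilon$ and $\sum_kg_k\bar p_k=\sigma^2\varrho_\epsilon/(1-\varrho_\epsilon)$.

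*Proposition 2:* In this cell, let all $\lambda_k<1$. If a policy has finite delays and finite average powers, then $\varrho_0<1$ and $\sum_kg_k\Pi_k\ge\sigma^2\varrho_0/(1-\varrho_0)$.

*Proof:* Finite delays imply that, along a sequence of time horizons, the delivery rate of each link tends to $\lambda_k$. By Jensen's inequality, the mean of $\gamma_k$ is asymptotically at least $-\ln(1-\lambda_k)$. With $R=\sum_kg_kp_k$, we have $\sum_k\gamma_k/A=R/(\sigma^2+R)$, which is concave in $R$. A second application of Jensen's inequality gives the claim. ∎

Thus, when all $\lambda_k<1-1/e$, the distributed policy of Theorem 1 serves every load that any policy can serve with finite delay and power. As $\epsilon\to0$, its total received power approaches the minimum over all such policies. For a given margin, its delay bound does not depend on $K$.

## VI. CONCLUSIONS

In the model considered, the growth of delay with network size is a consequence of holding powers fixed. Whenever a static vector has margin $\epsilon$, its average powers suffice for a delay that depends only on $\epsilon$ and the curvature bound. For fixed $\kappa\ge2$, the optimal worst-case dependence is $\exp(\Theta(\epsilon^{-1/2}))$. Under the tangent condition it is polynomial and is achieved by a distributed policy.

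The constants have not been optimized, and the protocol is not claimed to be practical as it stands. Two questions remain open: the optimal exponent under the tangent condition, which lies between one and two, and whether Theorem 2 has a distributed counterpart.

## APPENDIX A
## A DOMINATING PROCESS

We use the standard bound

$$\mathbb Ee^{\theta V}\le\exp\big((e^\theta-1)\mathbb EV\big),\qquad\theta\ge0, \tag{9}$$

for a sum $V$ of independent variables with values in $[0,1]$. Sums over packets are sums over pairs (link, arrival slot), with value zero when there is no arrival. Note that $\eta\le\epsilon/8$ and $1/n\le\eta$.

*Lifetimes.* Give each light packet $y$ an independent unit exponential variable $\chi_y$. In the main stage, declare $y$ received as soon as the sum of $-\ln(1-S_k(\gamma_k))$ over its transmissions reaches $\chi_y$. By lack of memory, this reproduces the reception law.

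If $y$ is active in its $(i+1)$th frame, then $h'(i-b)\le H_i<\chi_y$. So it is active for at most

$$N_y=\min\{L,\ b+\lceil\chi_y/h'\rceil\}$$

frames, and

$$\mathbb EN_y\le b+1+1/h'\le(1+4\eta)/h. \tag{10}$$

Call $y$ *present* during the $N_y$ frames after its arrival frame, whether or not it is still active. Let $M_k(f)$ count the packets present at link $k$ in frame $f$. By (6) and (10),

$$\mathbb EM_k(f)\le\lambda_kT(1+4\eta)/h\le2Lx_k. \tag{11}$$

*Slots.* For each light link and frame, draw a uniformly random ordering of the main slots. Cut its first $Ld$ entries into $L$ consecutive groups of $d$. If $M_k(f)\le L$, the $m$th oldest present packet owns group $m$. Otherwise the $m$th oldest active packet does, provided that step 1 keeps it. Ownership is decided before the ordering is drawn, so the active packets receive slots with the law required by Algorithm 1.

Let $\hat I_{k,r}(t)=1$ if $t$ is the $r$th slot of one of the first $\min\{M_k(f),L\}$ groups of its frame $f$, and zero otherwise. Then:

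- $I_{k,r}(t)\le\hat I_{k,r}(t)$;
- $\mathbb E\hat I_{k,r}(t)\le x_k/d$, by (11);
- $\hat I_k$ depends only on the arrivals, the variables $\chi_y$ and the orderings of link $k$. These processes are therefore independent across links.

Write $\hat X(t)$ for a form evaluated at $\hat I(t)$.

*Lemma 2:* Let $Y$ be a form with $\nu>0$ and $\langle Y\rangle\le1$. For fixed main slots $t_1,\dots,t_i$ in distinct frames,

$$\mathbb E\exp\Big(\frac12\sum_{l=1}^i\big(1-1/\hat Y(t_l)\big)\Big)\le1.$$

*Proof:* First, for every $Y>0$,

$$e^{(1-1/Y)/2}\le2-e^{(1-Y)/2}. \tag{12}$$

By symmetry it suffices to take $Y=e^u$ with $u\ge0$. The derivative in $u$ of the sum of the two exponentials has the sign of $\sinh u-2u$. So the sum decreases from $2$ and then increases to $\sqrt e<2$.

Put

$$\bar w_j=\frac1d\sum_rw_{j,r},\qquad u_j=\frac1d\sum_r(1-e^{-w_{j,r}/2}),\qquad\theta_j=-\ln(1-u_j/2).$$

By concavity, $u_j\le1-e^{-\bar w_j/2}$. Hence

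$$e^{\theta_j}-1=\frac{u_j}{2-u_j}\le\tanh(\bar w_j/4)\le\bar w_j/4. \tag{13}$$

Condition on all arrivals and all $\chi_y$. The orderings remain independent across links and frames. In a main slot of frame $f$, with $M=M_j(f)$, Bernoulli's inequality gives

$$\mathbb E\,e^{-\frac12\sum_rw_{j,r}\hat I_{j,r}}=1-\frac{\min\{M,L\}}L\cdot\frac{u_j}2\ge e^{-\theta_jM/L}.$$

Thus $\mathbb Ee^{(1-\hat Y)/2}\ge e^{-\Delta_f}\ge1-\Delta_f$, where

$$\Delta_f=\sum_j\theta_jM_j(f)/L-(1-\nu)/2.$$

By (12), $\mathbb Ee^{(1-1/\hat Y)/2}\le1+\Delta_f\le e^{\Delta_f}$.

Multiply over the $i$ frames. The conditional expectation in the lemma is at most

$$\exp\Big(\sum_j\theta_j\sum_{y\text{ at }j}R_y/L-i(1-\nu)/2\Big),$$

where $R_y\le L$ counts those of the $i$ frames in which $y$ is present. The $R_y$ are independent. By (9), (11) and (13), the expectation of this bound is at most

$$\exp\Big(\frac i2\Big(\sum_j\bar w_jx_j+\nu-1\Big)\Big)\le1.\qquad∎$$

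## APPENDIX B
## PROOF OF PROPOSITION 1

Probabilities concerning a given packet are conditional on its arrival.

### 1) The main stage

Fix a packet $y$ that arrives at a light link $k$ in frame $f$. In its slot labeled $r$, (C1) gives $z_k\ge h\xi_r/(dX_{k,r})$. By (2) and $\kappa\xi_r\le d$,

$$-\ln(1-S_k(\gamma_k))\ge s_k(z_k)\ge\frac{\xi_r}d\cdot\frac h{\hat X_{k,r}+h}.$$

Put $m_r=\langle X_{k,r}\rangle+h$ and $Y_r=(X_{k,r}+h)/m_r$, so that $\langle Y_r\rangle=1$. By Jensen's inequality and (C1), $\sum_r\xi_r/(dm_r)\ge1/(1+2\eta)$. Let $\vartheta_r$ be the probability weights proportional to $\xi_r/m_r$.

For $l\le L$, let $t_{l,r}$ be the $r$th slot of the group owned by $y$ in frame $f+l$, if $y$ is present there and $M_k(f+l)\le L$. Otherwise let it be the first main slot of that frame. Define

$$U_l=\sum_r\vartheta_r/\hat Y_r(t_{l,r}).$$

If $M_k(f+l)\le L$, then an unsuccessful active frame $f+l$ adds at least $h'U_l$ to $H$.

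Call $y$ *bad* if one of the following occurs:

1. $M_k(f+l)>L$ for some $1\le l\le L$;
2. $\sum_{l\le i}U_l<i-b$ for some $i\le L$;
3. $\chi_y>h'(L-b)$.

A packet that is not bad is received in the main stage. Indeed, step 1 never removes it, it passes every test on $H_i$, and $L$ unsuccessful frames would give $\chi_y>H_L\ge h'(L-b)$.

In any frame, the number of other packets present at link $k$ has mean at most $L/4$, by (11). By (9), event 1 has probability at most $Le^{-L/2}$.

The slots $t_{l,r}$ depend only on the variables of link $k$, whereas the processes $\hat Y_r$ do not depend on them. Lemma 2 and the convexity of the exponential therefore give

$$\mathbb E\exp\Big(\frac12\sum_{l\le i}(1-U_l)\Big)\le1.$$

So event 2 has probability at most $Le^{-b/2}$. Event 3 has probability at most $e^{-b}$, since $h'(L-b)\ge b$. With (5),

$$\Pr(y\text{ is bad})\le3Le^{-b/2}\le Ge^{-b/2}\le\min\{G^{-5},e^{-b/3}\}. \tag{14}$$

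This proves the deadline claim for light links, with deadline $(L+1)T=O(db^4\epsilon^{-2})$.

Whether $y$ is bad depends only on the arrivals, exponential variables and orderings of frames $f-L,\dots,f+L$.

### 2) The rescue stage

The schedule is consistent. For a packet that arrives in frame $f$, level $\ell$ starts after frame $f+W_\ell$ and ends before frame $f+3W_\ell$. Also $W_1>L$ and $W_{\ell+1}>3W_\ell$. Each level-$\ell$ window contains $W_\ell/2^\ell$ level-$\ell$ slots.

For each rescue slot, attach to each packet its selection coin and an independent uniform variable on $[0,1]$. If the packet is sent, it is received when this variable is at most its success probability. Regard these variables as belonging to the packet's arrival frame.

Fix $y$ at link $k$. Give any other light packet, at link $j$, the *weight* $\min\{1,v_{k,j}/x_j\}$ if $j\ne k$, and weight $1$ if $j=k$. By (6), the mean total weight arriving in one frame is at most $2Th/d\le L$.

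Suppose that $y$ is selected and the other selected packets have total weight below one. Then $y$ is sent, and $\omega_k\le2\bar\omega_k$ by (4). By (2), its success probability is at least $s_0=h/(3d)$.

Let $\mathcal B_1$ be the set of bad packets. Given $\mathcal B_\ell$, call $y\in\mathcal B_\ell$ *cleared* if, in one of its level-$\ell$ slots, all of the following hold:

- $y$ is selected;
- the other selected members of $\mathcal B_\ell$ contending for that slot have total weight below one;
- the uniform variable of $y$ is at most $s_0$.

Let $\mathcal B_{\ell+1}$ consist of the members that are not cleared. By induction, every packet that actually reaches level $\ell$ belongs to $\mathcal B_\ell$. Also by induction, membership of $y$ in $\mathcal B_\ell$ depends only on variables belonging to frames within distance $L$ of the level-$(\ell-1)$ window in which $y$ arrived.

Let $q_\ell$ be the supremum of $\Pr(y\in\mathcal B_\ell)$ over links and arrival slots. Consider the other members of $\mathcal B_\ell$ that arrived in the same level-$\ell$ window as $y$. Split their total weight as $V_{\rm near}+V_{\rm far}$. The first term comes from the level-$(\ell-1)$ window of $y$ and its two neighbors.

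The term $V_{\rm near}$ is at most the weight of all other arrivals in three such windows, which has mean at most $3LW_{\ell-1}$. By (9),

$$\Pr(V_{\rm near}>7LW_{\ell-1})\le e^{-W_{\ell-1}}\le\exp(-G^{\ell/2}).$$

Since $W_{\ell-1}\ge2L$, the term $V_{\rm far}$ is independent of the event $y\in\mathcal B_\ell$. Its mean is at most $LW_\ell q_\ell$. Hence

$$\Pr(y\in\mathcal B_\ell,\ V_{\rm far}>LW_{\ell-1})\le G^\ell q_\ell^2.$$

Now condition on $\mathcal B_\ell$, and suppose that the total weight is at most $8LW_{\ell-1}=1/(2\pi_\ell)$. By Markov's inequality, each level-$\ell$ slot clears $y$ with probability at least $\pi_\ell s_0/2$, independently across slots. Since $\sqrt G\ge192Ld/h$, the probability that none does is at most

$$\exp\Big(-\frac{G^\ell h}{96\cdot2^\ell Ld}\Big)\le\exp(-G^{\ell/2}).$$

We have shown that

$$q_{\ell+1}\le G^\ell q_\ell^2+2\exp(-G^{\ell/2}).$$

We claim that $q_\ell\le G^{-(2^\ell+\ell+2)}$. For $\ell=1$ this is (14). Because $G\ge2^{16}$, we have $G^{\ell/2}\ge(2^{\ell+1}+\ell+4)\ln G$. The recursion then gives $q_{\ell+1}\le3G^{-(2^{\ell+1}+\ell+4)}$, which proves the claim.

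As $W_\ell=G^{1+\ell(\ell+1)/2}$ and $2^\ell\ge1+\ell(\ell+1)/2$,

$$\sum_{\ell\ge1}q_\ell W_\ell\le\sum_{\ell\ge1}G^{-(\ell+2)}\le1. \tag{15}$$

By (10) and (15), the expected delay of a light packet is at most

$$T(\mathbb EN_y+1+3)=O(T/h)=O(db^3\epsilon^{-2}).$$

The packet spends at most $dP_k$ per active frame, and makes at most one rescue transmission in expectation. Its expected energy is thus at most $dP_k(1+5\eta)/h$. By (6),

$$\Pi_k\le(1-\epsilon)(1+5\eta)x_kP_k\le\bar p_k.$$

### 3) Heavy links

Condition (C2) and $\mathbb E\hat I_{j,r}\le x_j/d$ give $\Pi_k\le\bar p_k$.

Let $X$ be the form in (C3). Truncate its coefficients $w_{j,r}$ at $2$, which does not change $(2-X)^+$. Decide the receptions of link $k$ by independent uniform variables. Call a main slot *good* if its variable is at most $\mu_k(2-\hat X)^+$. Transmissions in good slots succeed, and the good slots are independent of the arrivals at link $k$.

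Put $\zeta=\eta/(\mu_kn)$. Since $\mu_kn\ge4b/9\ge1$, we have $\zeta\le\eta$. Define $\theta$ by $e^{-\theta}=1-\zeta$. If $C$ counts the good slots in $F$ consecutive frames, then

$$\mathbb Ee^{-\theta C}\le e^{-2\eta F}\,\mathbb E\exp\Big(\frac\eta n\sum_t\hat X(t)\Big).$$

The quantity $\frac1n\sum_t\hat X(t)$ is at most

$$\nu F+\sum_j\sum_{y\text{ at }j}\frac{R_y}n\sum_rw_{j,r},$$

where $R_y\le L$ counts those of the $F$ frames in which $y$ is present. The terms indexed by $y$ are independent and lie in $[0,1]$. By (11), the whole expression has mean at most $(1+\eta)F$. By (9) and $e^\eta-1\le\eta(1+\eta)$,

$$\mathbb Ee^{-\theta C}\le e^{-\eta(1-3\eta)F}.$$

If $A$ counts arrivals at link $k$ in at most $g+1$ frames, then (3) and (9) give

$$\mathbb Ee^{\theta A}\le\exp\Big((g+1)T\lambda_k\frac\zeta{1-\zeta}\Big)\le e^{\eta(1-6\eta)(g+1)}.$$

Suppose that a packet arrives in frame $f$ and is unreceived at the end of frame $f+m$. Let $f-g$ be the frame containing the last slot, up to its arrival, in which $Q_k=0$. Each good slot of frames $f-g+1,\dots,f+m$ removes an earlier packet that arrived in frames $f-g,\dots,f$. So $C\le A$, with $F=g+m$. Chernoff's bound and a union bound over $g$ show that this event has probability at most

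$$\sum_{g\ge0}e^{\eta(1-6\eta)(g+1)-\eta(1-3\eta)(g+m)}\le\eta^{-2}e^{-\eta m/2}.$$

The expected delay is therefore $O(T\eta^{-1}\ln(1/\eta))=O(T/h)$. For $m=L$ the probability is at most $\eta^{-2}e^{-b^2}\le e^{-b/3}$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*The network.* Let $N\ge\max\{2^J,1/\epsilon\}$ be a power of two. There are *small* links $1,\dots,N$. For $i=1,\dots,J$, let $\mathcal A_i$ be the family of all subsets of $\{1,\dots,N\}$ of size $N2^{-i}$. There is one further link for each $A\in\mathcal A_i$.

Let $P=\sum_{k\le N}p_k$. Let $Y_{k,i}$ be the average of $p_A$ over the sets $A\in\mathcal A_i$ that contain $k$, and put $Y_k=\frac1J\sum_iY_{k,i}$. The SINRs are

$$\gamma_k=\frac{p_k}{1+P+\epsilon Y_k},\qquad\gamma_A=\frac{2\Lambda p_A}{1+2^i\sum_{k\in A}p_k}\quad(A\in\mathcal A_i).$$

They have the form (1), and (2) holds with $\kappa=2$.

Take $\bar p_k=1/N$ and $\bar p_A=1$, and let every arrival rate be $1-\epsilon$ times the reference success probability. The reference SINRs are $1/(N(2+\epsilon))$ and $\Lambda$. Hence

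$$\frac12-\epsilon\le\sum_{k\le N}\lambda_k\le\frac12,\qquad\lambda_A\ge1-2\epsilon.$$

Put $\tau=512\Lambda J$. Suppose that an admissible policy has all delays at most $2^J/(8\tau)$. Then the expected total backlog at time $t$ is $o(t)$ along a sequence of horizons. Below, $\mathbb E$ and $\Pr$ include a uniformly chosen slot within such a horizon, taken large enough. Every link then delivers at its arrival rate, up to $o(1)$. Note that $J\ge1$ implies $\epsilon<1/100$.

*Step 1: most deliveries see little interference.* Summing $\gamma_k(1+P+\epsilon Y_k)=p_k$ over the small links gives

$$\sum_k\gamma_k=\frac{1+P}4-\frac{(P-1)^2}{4(1+P)}-\frac\epsilon{1+P}\sum_k\gamma_kY_k.$$

We have $\mathbb EP\le1+o(1)$. Since $S(\gamma)\le\gamma$, we also have $\mathbb E\sum_k\gamma_k\ge\frac12-\epsilon-o(1)$. Therefore

$$\mathbb E\Big[\frac{(P-1)^2}{4(1+P)}+\frac\epsilon{1+P}\sum_k\gamma_kY_k\Big]\le2\epsilon. \tag{16}$$

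We bound the rate of three kinds of deliveries by small links.

- By (16), $\Pr(P>3)\le8\epsilon$. As $\sum_k\gamma_k\le1$, slots with $P>3$ contribute at most $8\epsilon$.
- By (16), $\mathbb E[\mathbf 1_{P\le3}\sum_k\gamma_kY_k]\le8$. In slots with $P\le3$, links with $Y_k>64$ thus contribute at most $1/8$.
- Only backlogged links deliver. Links with $p_k<\tau2^{-J}$ therefore contribute at most $\tau2^{-J}\,\mathbb E\sum_kQ_k\le1/8$, by the assumed delay bound.

In each slot, let $\mathcal Q$ be the set of small links with $Y_k\le64$ and $p_k\ge\tau2^{-J}$ if $P\le3$, and let it be empty otherwise. The links in $\mathcal Q$ make all remaining deliveries. As $S(\gamma_k)\le p_k$,

$$\mathbb E\sum_{k\in\mathcal Q}p_k\ge\frac14-9\epsilon-o(1)\ge\frac18. \tag{17}$$

*Step 2: these deliveries disrupt the other links.* Call $A$ *weak* in a slot if $\gamma_A\le1/2$. A weak link fails with probability at least $1/2$. Since $\lambda_A\ge1-2\epsilon$,

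$$\Pr(A\text{ is weak})\le5\epsilon. \tag{18}$$

Each $k\in\mathcal Q$ has $\tau2^{-J}\le p_k\le3$. So there is a unique $i=i(k)\in\{1,\dots,J\}$ with $\tau\le2^ip_k<2\tau$. As $Y_{k,i}\le64J$, at least half of the sets $A\in\mathcal A_i$ containing $k$ have $p_A\le128J$. These sets satisfy $\gamma_A\le256\Lambda J/\tau=1/2$, so they are weak.

Let $u_i=2^{-i}\,|\{k\in\mathcal Q:i(k)=i\}|$. Then

$$u_i\le\frac3\tau\le\frac12,\qquad\sum_iu_i\ge\frac1{2\tau}\sum_{k\in\mathcal Q}p_k.$$

A uniformly random member of $\mathcal A_i$ contains a given link with probability $2^{-i}$, and two given links with probability at most $4^{-i}$. By Bonferroni's inequality, the fraction of weak sets in $\mathcal A_i$ is at least $u_i/2-u_i^2/2\ge u_i/4$.

Sum over $i$, take expectations, and use (17) and (18):

$$5\epsilon J\ge\frac1{64\tau},\qquad\text{that is,}\qquad\epsilon\Lambda J^2\ge\frac1{163840}.$$

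The definition of $J$ gives $\epsilon\Lambda J^2\le1/250000$, a contradiction. Hence some link has delay greater than $2^J/(8\tau)=2^J/(4096\Lambda J)$. ∎

## REFERENCES

[1] A. Zappone, L. Sanguinetti, and M. Debbah, "Energy-delay efficient power control in wireless networks," arXiv:1711.00962, 2017.

[2] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, 1993.

[3] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

[4] F. Meshkati, H. V. Poor, S. C. Schwartz, and R. V. Balan, "Energy-efficient resource allocation in wireless networks with quality-of-service constraints," arXiv:0704.3880, 2007.

[5] F. Baccelli, N. Bambos, and N. Gast, "Distributed delay-power control algorithms for bandwidth sharing in wireless networks," *IEEE/ACM Trans. Netw.*, 2011.

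[6] A. Zappone, E. Björnson, L. Sanguinetti, and E. Jorswieck, "Globally optimal energy-efficient power control and receiver design in wireless networks," arXiv:1602.02923, 2016.

[7] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[8] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[9] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[10] P. Chaporkar and A. Proutiere, "Optimal distributed scheduling in wireless networks under the SINR interference model," arXiv:1305.0384, 2013.

[11] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

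[12] D. Shah and J. Shin, "Delay optimal queue-based CSMA," in *Proc. ACM SIGMETRICS*, 2010.

[13] M. Lotfinezhad and P. Marbach, "Throughput-optimal random access with order-optimal delay," arXiv:1009.5944, 2010.

[14] T. Kesselheim, "Dynamic packet scheduling in wireless networks," arXiv:1203.1226, 2012.

[15] L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, vol. 47, no. 6, pp. 1048–1096, 2000.

[16] A. Sankararaman, F. Baccelli, and S. Foss, "Interference queueing networks on grids," arXiv:1710.09797, 2017.
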